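\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsthm, amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Polynomial size graphs achieving the Stinson bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A perfect secret sharing scheme on a graph gives shares to the vertices so that the two ends of any edge can recover the secret, while an independent set learns nothing about it. The information ratio compares the size of the shares with the size of the secret. By a theorem of Stinson it is at most $(\delta+1)/2$ for graphs of maximal degree $\delta$. The smallest graphs known to achieve this bound, due to Gyarmati and Ligeti, have at least $2^\delta$ vertices. We show that polynomially many vertices suffice. For every $\delta\ge2$ we construct a $\delta$-regular bipartite graph on at most $\delta^3/2+2\delta$ vertices whose information ratio, taken over all perfect schemes, linear or not, is exactly $(\delta+1)/2$ both in the worst and in the average case. More than $\binom{\delta-1}{2}$ vertices are necessary. Moreover, every $\delta$-regular graph has a lift, larger by a factor of at most $\delta^3/2+2\delta$, which achieves the bound.
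\end{abstract}

\section{Introduction}

In a secret sharing scheme, a notion due to Shamir \cite{shamir} and Blakley \cite{blakley}, a dealer hands out shares of a secret so that the qualified sets of participants can reconstruct it. The scheme is perfect if all other sets obtain no information on the secret. We consider the case when the participants are the vertices of a graph, and a set is qualified exactly when it contains an edge.

The cost of a scheme at a participant is the entropy of the share divided by the entropy of the secret. Minimizing the largest cost, or the mean cost, over all schemes gives the worst case and the average information ratio of the graph. The worst case value is known for several families, such as trees \cite{csirmaztardos} and cubes \cite{cube}. For general graphs on $n$ vertices it is $O(n/\log n)$ \cite{erdospyber}, and to our knowledge the best published lower bound is $\Omega(\log n)$ \cite{dijk, blundo, cube}. Polynomial lower bounds are known for linear schemes \cite{bgp} and for access structures which are not graphs \cite{csirmaz, williamson}.

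Stinson \cite{stinson} proved that both ratios are at most $(\delta+1)/2$ if the maximal degree is $\delta$. Van Dijk \cite{dijk} gave a family for which this is asymptotically tight, and Blundo et al.\ \cite{blundo} showed that it is exactly tight, using on the order of $6^\delta$ vertices. Gyarmati and Ligeti \cite{gyl} reduced the number of vertices to $2^\delta$ in the worst case and to $3\cdot2^{\delta-1}$ in the average case. Csirmaz and Ligeti \cite{girth} found examples of arbitrarily large girth, whose size is a tower of exponentials. All these constructions are recursive. To raise the degree by one they join several copies of the previous graph by 1-factors, and so their size is at least exponential in $\delta$.

We show that exponential growth is not necessary. Let $N(\delta)$ and $\overline N(\delta)$ be the least number of vertices of a graph of maximal degree $\delta$ achieving the Stinson bound in the worst and in the average case, respectively. We prove for every $\delta\ge2$ that
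\begin{equation}\label{eq:main}
\binom{\delta-1}{2}<N(\delta)\le\overline N(\delta)\le\frac{\delta^3}{2}+2\delta .
\end{equation}
The upper bound is our main result (Theorem \ref{thm:main}). For $\delta=20$ our graph has $4040$ vertices, compared with more than a million in \cite{gyl}. Written in terms of their number of vertices $n$, the information ratio of our graphs is at least $(n/4)^{1/3}$. We also show that every $\delta$-regular graph has a lift of polynomial degree achieving the bound. For $\delta\ge3$ this gives examples of girth at least $g$ on at most $8\delta^{g+1}$ vertices (Corollary \ref{cor:girth}).

The proof uses the same Shannon inequalities as \cite{blundo, girth, gyl}, but it has no recursion. We go through the edges in a suitable order, and each edge contributes one unit to the total share size, provided that no increasing walk of a certain kind has adjacent ends. A convexity argument then gives small graphs with this property. The combinatorial ingredients have earlier sources. Increasing paths in edge-ordered graphs go back to Chv\'atal and Koml\'os \cite{chvatal}. Our graph is a cyclic version of the incidence graph of points and lines in a planar grid, and Pach and Tardos \cite{pachtardos} observed that planar incidence graphs avoid a related family of ordered cycles.

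\section{Preliminaries}

Graphs are finite and simple, and have at least one edge. Let $G=(V,E)$ be a graph.

\begin{definition}
A \emph{perfect secret sharing scheme} on $G$ consists of jointly distributed random variables $\xi_s$ (the secret) and $\xi_v$, $v\in V$ (the shares), with finite ranges and $H(\xi_s)>0$, such that
\begin{itemize}
\item[(i)] $\xi_s$ is a function of $(\xi_u,\xi_v)$ whenever $uv\in E$;
\item[(ii)] $\xi_s$ is statistically independent of $(\xi_v:v\in X)$ whenever $X\subseteq V$ contains no edge.
\end{itemize}
\end{definition}

Here $H$ is the Shannon entropy. For a given scheme and $X\subseteq V$ put
\[
f(X)=\frac{H(\xi_v:v\in X)}{H(\xi_s)} .
\]
We write $XY$ for $X\cup Y$ and $v$ for $\{v\}$.

\begin{definition}
The \emph{worst case} and the \emph{average information ratio} of $G$ are
\[
\sigma(G)=\inf\max_{v\in V}f(v),\qquad
\overline\sigma(G)=\inf\frac1{|V|}\sum_{v\in V}f(v),
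\]
with both infima over all perfect secret sharing schemes on $G$.
\end{definition}

Upper bounds come from covers. A \emph{cover} of $G$ assigns non-negative rational weights to complete bipartite subgraphs of $G$, not necessarily induced, so that the subgraphs containing any given edge have total weight at least $1$. The \emph{load} of a vertex is the total weight of the subgraphs containing it. We use the following case of Stinson's decomposition theorem.

\begin{theorem}[Stinson \cite{stinson}]\label{thm:stinson}
For every cover of $G$ there is a perfect secret sharing scheme on $G$ in which $f(v)$ is at most the load of $v$ for every vertex $v$.
\end{theorem}

Giving weight $1/2$ to the star of all edges at $v$, for every non-isolated $v$, yields the \emph{Stinson bound}: if the maximal degree of $G$ is $\delta$, then
\begin{equation}\label{eq:stinson}
\overline\sigma(G)\le\sigma(G)\le\frac{\delta+1}{2}.
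\end{equation}

Lower bounds come from the entropy method, see \cite{csirmaz, csirmaztardos}. For every perfect scheme on $G$ the function $f$ satisfies the following \emph{Shannon inequalities}, where ``independent'' means ``containing no edge'':
\begin{itemize}
\item[(a)] $f(\emptyset)=0$;
\item[(b)] $f(X)\le f(Y)$ if $X\subseteq Y$;
\item[(c)] $f(X)+f(Y)\ge f(X\cap Y)+f(XY)$;
\item[(d)] $f(X)+1\le f(Y)$ if $X\subseteq Y$, $X$ is independent and $Y$ is not;
\item[(e)] $f(X)+f(Y)\ge f(X\cap Y)+f(XY)+1$ if $X\cap Y$ is independent, but $X$ and $Y$ are not.
\end{itemize}
We use no other property of $f$.

\section{Results}

We first prove an inequality for bipartite graphs with a suitable edge ordering. Then we construct small graphs to which it applies, and extend the construction to lifts. The last subsection proves the lower bound in (\ref{eq:main}).

\subsection{A lower bound from an edge ordering}

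Let $f$ satisfy (a)--(e) for a graph $G$. It is convenient to use the standard device of conditioning on the secret. Define
\[
h(X)=\begin{cases}f(X)&\text{if $X$ is independent,}\\ f(X)-1&\text{otherwise,}\end{cases}
\qquad\quad h(X\mid Y)=h(XY)-h(Y).
\]
In particular, $h(v\mid\emptyset)=f(v)$ for every vertex $v$.

\begin{lemma}\label{lem:h}
\begin{itemize}
\item[(i)] If $Y\subseteq Z$, then $h(X\mid Y)\ge h(X\mid Z)\ge0$.
\item[(ii)] If $uv$ is an edge, and both $Ku$ and $Kv$ are independent, then
\[
h(u\mid K)\ge1+h(u\mid Kv).
\]
\end{itemize}
\end{lemma}

\begin{proof}
By (b) and (d) the function $h$ is monotone. We check that it is submodular, that is,
\[
h(X)+h(Y)\ge h(X\cap Y)+h(XY).
\]
If $X\cap Y$ is independent but $X$ and $Y$ are not, this is (e). In every other case, passing from $f$ to $h$ lowers the right hand side of (c) by at least as much as the left hand side. Now (i) follows from monotonicity and from
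\[
h(XY)+h(Z)\ge h(XY\cap Z)+h(XZ)\ge h(Y)+h(XZ).
\]
In (ii) the sets $K$, $Ku$, $Kv$ are independent and $Kuv$ is not. Thus (c) gives $h(Ku)+h(Kv)\ge h(K)+h(Kuv)+1$, as required.
\end{proof}

\begin{definition}
Let $G=(V,E)$ be a bipartite graph with classes $A$ and $B$, let $M\subseteq E$ be a matching, and let $\prec$ be a linear order on $E\setminus M$. A \emph{staircase} is a walk of length at least $3$, starting in $A$ and ending in $B$, such that
\begin{itemize}
\item no edge of the walk other than the first and the last belongs to $M$;
\item the edges of the walk outside $M$ come in strictly increasing order.
\end{itemize}
The pair $(M,\prec)$ is \emph{good} if there is no staircase whose two ends are adjacent in $G$.
\end{definition}

\begin{lemma}\label{lem:main}
If a bipartite graph $G=(V,E)$ has a good pair $(M,\prec)$, then every $f$ satisfying (a)--(e) for $G$ satisfies
\[
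\sum_{v\in V}f(v)\ge|E|+|M| .
\]
\end{lemma}

\begin{proof}
We maintain a set $K_v\subseteq A$ for every vertex $v$, and follow the quantity
\[
\Phi=\sum_{v\in V}h(v\mid K_v).
\]
Edges are written as $ab$ with $a\in A$ and $b\in B$. At the start, $K_b=\{a\}$ for every $ab\in M$, and all other sets are empty. We then process the edges of $E\setminus M$ in increasing order. To process $ab$, we form $L=K_a\cup K_b$, and replace $K_a$ by $L$ and $K_b$ by $La$.

The following holds between any two steps, as well as at the start and at the end.
\begin{itemize}
\item[$(*)$] If $u\in K_v$, then there is a walk of positive length from $u$ to $v$ which consists of at most one edge of $M$, followed by zero or more already processed edges in strictly increasing order.
\end{itemize}
This is clear at the start. When $ab$ is processed, it is larger than all edges processed before. A vertex passing from $K_a$ to $K_b$, or from $K_b$ to $K_a$, has its walk extended by this edge. For the vertex $a$ entering $K_b$ we take the edge itself. So $(*)$ is preserved.

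Now let $ab$ be an edge which is either in $M$ or not yet processed. We claim that
\begin{equation}\label{eq:gain}
h(a\mid K_a)\ge1+h(a\mid K_ab).
\end{equation}
Let $u\in K_a$. The walk from $u$ to $a$ given by $(*)$ has both ends in $A$, so its length is even and at least $2$. Appending $ab$ gives a staircase from $u$ to $b$. As the pair is good, $u$ is not adjacent to $b$. Hence $K_ab$ is independent. The set $K_aa$ is also independent, being a subset of $A$, and (\ref{eq:gain}) follows from Lemma \ref{lem:h}(ii).

We can now estimate $\Phi$. For $ab\in M$, Lemma \ref{lem:h}(ii) with $K=\emptyset$ gives $h(b\mid a)\le f(b)-1$. So the initial value satisfies
\begin{equation}\label{eq:start}
\Phi_{\rm start}\le\sum_{v\in V}f(v)-|M| .
\end{equation}

Processing $ab$ changes only the terms of $a$ and $b$. By (\ref{eq:gain}) and Lemma \ref{lem:h}(i), their old values satisfy
\begin{align*}
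h(a\mid K_a)+h(b\mid K_b)&\ge1+h(a\mid K_ab)+h(b\mid K_b)\\
&\ge1+h(a\mid Lb)+h(b\mid L)\\
&=1+h(Lab)-h(L)\\
&=1+h(a\mid L)+h(b\mid La).
\end{align*}
The last two terms are the new values. Thus each step lowers $\Phi$ by at least one, and
\begin{equation}\label{eq:steps}
\Phi_{\rm end}\le\Phi_{\rm start}-(|E|-|M|).
\end{equation}

At the end, (\ref{eq:gain}) still applies to every $ab\in M$, and gives $h(a\mid K_a)\ge1$. These vertices $a$ are distinct and all terms of $\Phi$ are non-negative, so
\begin{equation}\label{eq:end}
\Phi_{\rm end}\ge|M| .
\end{equation}
The lemma follows from (\ref{eq:start}), (\ref{eq:steps}) and (\ref{eq:end}).
\end{proof}

\begin{remark}
The average case construction of \cite{gyl} consists of three cubes joined cyclically by 1-factors. It has a good pair: let $M$ be the union of these 1-factors, and order the edges of the cubes by their direction. The reason is that an increasing walk in a cube is a shortest path. This is much more than we need, since a good pair only forbids the ends of a staircase to be at distance one.
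\end{remark}

\subsection{Construction for the worst and the average case}

Fix $\delta\ge2$ and put $m=\lfloor\delta^2/4\rfloor+1$. Let $\Lambda$ be the subgroup of $\mathbb Z^2$ generated by $\bigl(\delta,\binom\delta2\bigr)$ and $(0,m)$, and let $\Gamma=\mathbb Z^2/\Lambda$. This group has $\delta m$ elements. For $0\le t\le\delta$ define $s_t\in\Gamma$ by
\[
s_t=\sum_{i=0}^{t-1}(1,i)=\Bigl(t,\binom t2\Bigr)\pmod\Lambda .
\]
Then $s_\delta=s_0=0$. The elements $s_0,\dots,s_{\delta-1}$ are distinct, because their first coordinates differ modulo $\delta$.

The next lemma is a modular form of Szeg\H{o}'s inequality for alternating sums of a convex function \cite{szego}. We give a direct proof.

\begin{lemma}\label{lem:sums}
If $k\ge1$ and $0\le t_1<t_2<\dots<t_{2k+1}\le\delta$, then
\[
s_{t_1}-s_{t_2}+s_{t_3}-\dots+s_{t_{2k+1}}\notin\{s_0,\dots,s_{\delta-1}\}.
\]
\end{lemma}

\begin{proof}
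The alternating sum equals $\sum_{i\in I}(1,i)$, where $I\subseteq\{0,\dots,\delta-1\}$ is the set of integers in
\[
[0,t_1)\cup[t_2,t_3)\cup\dots\cup[t_{2k},t_{2k+1}).
\]
Let $r=|I|$. The set $I$ contains $t_2$ but not the smaller number $t_1$. Hence $1\le r\le\delta-1$ and $I\ne\{0,\dots,r-1\}$.

Among the $r$-element subsets of $\{0,\dots,\delta-1\}$, the first $r$ numbers give the unique smallest sum $\binom r2$. The last $r$ numbers give the largest sum, $\binom r2+r(\delta-r)$. Therefore
\[
\sum_{i\in I}(1,i)=\Bigl(r,\binom r2+D\Bigr),\qquad\text{where}\quad 1\le D\le r(\delta-r)<m .
\]
Suppose that this equals $s_t$ in $\Gamma$, with $0\le t\le\delta-1$. The first coordinates agree modulo $\delta$, so $t=r$, and then $(0,D)\in\Lambda$. But the elements of $\Lambda$ with first coordinate zero are the multiples of $(0,m)$, a contradiction.
\end{proof}

Let $G_\delta$ be the bipartite graph whose classes $A$ and $B$ are two copies of $\Gamma$, and in which $a\in A$ and $b\in B$ are joined by an edge of \emph{color} $t$ if
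\[
b-a=s_t,\qquad 0\le t\le\delta-1 .
\]
Every color class is a 1-factor. So $G_\delta$ is $\delta$-regular, and it has $2\delta m$ vertices.

\begin{theorem}\label{thm:main}
For every $\delta\ge2$ the graph $G_\delta$ has at most $\delta^3/2+2\delta$ vertices, and
\[
\sigma(G_\delta)=\overline\sigma(G_\delta)=\frac{\delta+1}{2}.
\]
\end{theorem}

\begin{proof}
Let $M$ be the set of edges of color $0$. Order the other edges by their color, breaking ties arbitrarily. We show that this pair is good.

Take a staircase from $a$ to $b$. Its length is $2k+1$ for some $k\ge1$. Let $t_1,\dots,t_{2k+1}$ be the colors of its edges, except that we write $t_{2k+1}=\delta$ if the last edge is in $M$. Distinct edges with a common vertex have different colors, so
\[
0\le t_1<t_2<\dots<t_{2k+1}\le\delta .
\]
A step of color $t$ adds $s_t$ when it goes from $A$ to $B$, and subtracts $s_t$ when it goes from $B$ to $A$. Since $s_\delta=s_0$, we get
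\[
b-a=s_{t_1}-s_{t_2}+\dots+s_{t_{2k+1}} .
\]
By Lemma \ref{lem:sums} the vertices $a$ and $b$ are not adjacent.

With $n=2\delta m\le\delta^3/2+2\delta$ we have $|E|=\delta n/2$ and $|M|=n/2$. Lemma \ref{lem:main} gives $\sum_vf(v)\ge(\delta+1)n/2$ for every perfect scheme. Thus $\overline\sigma(G_\delta)\ge(\delta+1)/2$, and the Stinson bound (\ref{eq:stinson}) finishes the proof.
\end{proof}

The graph $G_\delta$ is smaller than the worst case example of \cite{gyl} for $\delta\ge9$, and smaller than the average case example for $\delta\ge7$. Since $n\le(\delta+1)^3/2$, its information ratio is at least $(n/4)^{1/3}$, as stated in the introduction.

\subsection{Construction for lifts and large girth}

A \emph{$k$-fold lift} of a graph $G$ is obtained by replacing every vertex by a set of $k$ vertices, and every edge by a 1-factor between the two corresponding sets. A lift has the same degrees as $G$. Its girth is at least that of $G$, since a cycle of the lift projects to a closed walk which never turns back along an edge. We keep the notation $m$, $\Gamma$ and $s_t$.

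\begin{theorem}\label{thm:lift}
Let $\delta\ge2$. Let $G=(V,E)$ be a bipartite graph of maximal degree at most $\delta$, whose largest matching has $\nu$ edges. Then $G$ has a $\delta m$-fold lift $\widehat G$ with
\[
\overline\sigma(\widehat G)=\frac{|E|+\nu}{|V|}.
\]
\end{theorem}

\begin{proof}
By K\H{o}nig's edge coloring theorem, $G$ has a proper edge coloring with $\delta$ colors. Any color class is a matching which covers all vertices of degree $\delta$. Augmenting paths never uncover a vertex, so some matching $M$ of size $\nu$ covers these vertices as well. Give color $0$ to $M$. The other edges form a bipartite graph of maximal degree at most $\delta-1$, so they can be colored properly with $1,\dots,\delta-1$.

Let $A$ and $B$ be the classes of $G$. The vertex set of $\widehat G$ is $V\times\Gamma$. For every edge $ab$ of color $t$, where $a\in A$ and $b\in B$, and for every $z\in\Gamma$, join $(a,z)$ to $(b,z+s_t)$ by an edge of color $t$. This is a proper edge coloring of $\widehat G$.

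Take the edges of color $0$ as the matching, and order the others by color. As in the proof of Theorem \ref{thm:main}, along a staircase the second coordinate changes by an alternating sum of the form in Lemma \ref{lem:sums}. Along an edge from $A\times\Gamma$ to $B\times\Gamma$ it changes by some $s_t$. So the pair is good, and by Lemma \ref{lem:main} every scheme on $\widehat G$ satisfies
\[
\sum_vf(v)\ge\delta m(|E|+\nu).
\]

For the upper bound, K\H{o}nig's matching theorem gives a set $C$ of $\nu$ vertices meeting every edge of $G$. Partition the edges of $\widehat G$ into at most $\delta m\nu$ stars with centers in $C\times\Gamma$, and give each star weight $1$. The sum of the loads is the number of edges plus the number of stars, which is at most $\delta m(|E|+\nu)$. Theorem \ref{thm:stinson} completes the proof.
\end{proof}

We also use a theorem of Erd\H{o}s and Sachs \cite{erdossachs}: for $\delta,g\ge3$ there is a $\delta$-regular graph of girth at least $g$ on at most $4\sum_{i=1}^{g-2}(\delta-1)^i\le8(\delta-1)^{g-2}$ vertices.

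\begin{corollary}\label{cor:girth}
\begin{itemize}
\item[(i)] For $\delta\ge2$, every $\delta$-regular graph has a $k$-fold lift with $k\le\delta^3/2+2\delta$ which achieves the Stinson bound both in the worst and in the average case.
\item[(ii)] For $\delta,g\ge3$ there is a $\delta$-regular graph of girth at least $g$ on at most $8\delta^{g+1}$ vertices which achieves the Stinson bound in both cases.
\end{itemize}
\end{corollary}

\begin{proof}
The bipartite double cover of a $\delta$-regular graph is a $2$-fold lift. It is regular and bipartite, so it has a 1-factor. Theorem \ref{thm:lift} applied to it gives a $2\delta m$-fold lift of the original graph with average information ratio $(\delta+1)/2$. Together with (\ref{eq:stinson}) this proves (i). For (ii), apply (i) to the graph of Erd\H{o}s and Sachs, and use $\delta^3/2+2\delta\le\delta^3$.
\end{proof}

Csirmaz and Ligeti \cite{girth} asked whether their recursive family contains graphs of girth greater than $g$ on roughly $\delta^g$ vertices. Part (ii) shows that graphs of about this size achieving the Stinson bound do exist, though we do not claim that they belong to that family.

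\subsection{The number of vertices needed}

The lower bound in (\ref{eq:main}) comes from improving the star cover in a graph with few vertices.

\begin{theorem}\label{thm:lower}
Let $\delta\ge2$. If $G$ has maximal degree $\delta$ and $\sigma(G)=(\delta+1)/2$, then $G$ has more than $\binom{\delta-1}{2}$ vertices.
\end{theorem}

\begin{proof}
Put $\rho=(\delta+1)/2$, and call a cover \emph{light} if all its loads are at most $\rho$. The cover giving (\ref{eq:stinson}) is light. Let $T$ be the set of vertices whose load is exactly $\rho$ in every light cover. By averaging finitely many light covers we get a light cover $W$ in which all vertices outside $T$ have load less than $\rho$. Theorem \ref{thm:stinson} and $\sigma(G)=\rho$ show that $T$ is not empty. We also have the following.
\begin{itemize}
\item[$(**)$] If a cover $W'$ has load at most $\rho$ at every vertex of $T$, then it has load exactly $\rho$ at every vertex of $T$.
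\end{itemize}
Indeed, $(1-\varepsilon)W+\varepsilon W'$ is light for a small rational $\varepsilon>0$.

Define $W'$ as follows. For $v\in T$, give weight $1/2$ to the star $S_v$ of all edges at $v$. If $v$ has neighbors outside $T$, give a further weight $1/2$ to the star joining $v$ to these neighbors. Give weight $1$ to every edge with no end in $T$. This is a cover.

Let $v\in T$ have $d$ neighbors in $T$. Its load in $W'$ is $\rho$ if $d=\delta$, and at most $(d+2)/2\le\rho$ otherwise. By $(**)$, every vertex of $T$ has at least $\delta-1$ neighbors in $T$.

Suppose that two vertices $u,u'\in T$ have three common neighbors $v_1,v_2,v_3\in T$. Orient the six edges of this $K_{2,3}$ as
\[
u\to v_1\to u'\to v_2\to u,\qquad u\to v_3,\qquad u'\to v_3 .
\]
For each arc $x\to y$ delete the leaf $y$ from $S_x$, and add the $K_{2,3}$ to $W'$ with weight $1/2$. The result is again a cover. The load of $v_3$ drops by $1/2$ and no other load changes, contradicting $(**)$.

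So any two vertices of $T$ have at most two common neighbors in $T$. From a fixed vertex of $T$ there are at least $(\delta-1)(\delta-2)$ paths of length two inside $T$, and at most two of them end at the same vertex. Hence $|T|-1\ge\binom{\delta-1}{2}$.
\end{proof}

By (\ref{eq:stinson}), a graph achieving the Stinson bound in the average case also achieves it in the worst case. Thus Theorems \ref{thm:main} and \ref{thm:lower} prove (\ref{eq:main}).

\section{Conclusion}

We have shown that the smallest graphs of maximal degree $\delta$ achieving the Stinson bound have polynomial size. In both the worst and the average case, $\delta^3/2+2\delta$ vertices suffice and more than $\binom{\delta-1}{2}$ are needed. Requiring girth at least $g$ costs only a factor $O(\delta^3)$ over the smallest $\delta$-regular graph of girth at least $g$.

We have not determined the exact exponent, which lies between $2$ and $3$. By Lemma \ref{lem:main}, the upper bound would be improved by any smaller $\delta$-regular bipartite graph with a good pair $(M,\prec)$ in which $M$ is a 1-factor. We do not know whether such graphs exist on $o(\delta^3)$ vertices.

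\end{document}
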